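**Research Article**

Claude

*Autonomous unpublished manuscript*

# Sharp Conditions for Convergence of the Iterates of the Modified Dai-Liao Conjugate Gradient Method on a Class of Convex Problems

Yao, Lu, and Wei proved that their modified Dai-Liao (MDL) method, with parameter $t\ge0$, satisfies $\liminf\|g_k\|=0$ when the strong Wolfe constant $\sigma$ is below $1/3$. This paper determines when the iterates themselves converge. The objective has a bounded level set and is the sum of a smooth uniformly convex function of $Mx$ and a smooth convex piecewise quadratic function, so its minimizer need not be unique. The Armijo constant is below $1/2$. The function values converge R-linearly for every $\sigma<1$. However, the iterates converge for all such objectives and all strong Wolfe steps if and only if $\sigma\le1/3$ and $t=0$. If negative values of $\beta_k$ are replaced by zero, the necessary and sufficient condition is $\sigma\le1/3$, whatever $t$ is. Necessity is shown by counterexamples in two and five variables.

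## 1. Introduction

Conjugate gradient methods are widely used for the problem

$$\min\{f(x)\mid x\in R^n\},\tag{1}$$

where $f$ is smooth with gradient $g$. They generate

$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\qquad d_1=-g_1,\quad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\tag{2}$$

where $g_k=g(x_k)$. The step length $\alpha_k>0$ is usually required to satisfy the strong Wolfe-Powell (SWP) conditions

$$f(x_{k+1})-f(x_k)\le\delta g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\qquad 0<\delta<\sigma<1.\tag{3}$$

Most convergence theorems for these methods conclude that $\liminf\|g_k\|=0$. Examples are those of Gilbert and Nocedal [1], Dai et al. [2], Dai and Liao [3], and Yao, Lu, and Wei [4], whose MDL method is the subject of this paper. Stronger conclusions are known when the minimizer is nondegenerate. Das Gupta et al. [5] give worst-case linear rates for uniformly convex functions, and the method of Neumaier et al. [6] converges linearly at strong local minimizers.

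When the minimizers are not isolated, small gradients do not imply that $\{x_k\}$ has a limit. Bolte and Pauwels [7] constructed a smooth convex coercive function on which steepest descent with exact line search does not converge. The standard positive theory, due to Absil et al. [8], combines a Łojasiewicz inequality with a positive lower bound on the cosine of the angle between $d_k$ and $-g_k$. An unrestarted conjugate gradient method does not enforce such a bound. The counterexamples for conjugate gradient methods of Powell [9] and, recently, Diao [10] use nonconvex functions and concern stationarity, so they leave this question open.

We answer it for the MDL method on the functions $f(x)=h(Mx)+p(x)$ with a bounded level set. Here $h$ is uniformly convex with Lipschitz gradient, and $p$ is convex, continuously differentiable, and piecewise quadratic. Steepest descent with SWP steps converges on this class. For MDL we prove the following.

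1. For every $\sigma<1$ and $t\ge0$, the function values and gradients converge R-linearly.
2. If $\sigma\le1/3$ and $\beta_k\ge0$ for all large $k$, the iterates converge R-linearly to a minimizer.
3. If $\delta<1/2$, neither hypothesis in item 2 can be dropped. For every $t>0$, however small $\sigma$ is, there is a nonconvergent run. For every $\sigma>1/3$ and $t\ge0$, there is a nonconvergent run with all $\beta_k>0$.

To our knowledge, no such characterization was known for this method or for its special case $t=0$.

Section 2 recalls the method and states the assumptions. Section 3 contains the convergence analysis, and Section 4 the counterexamples and the resulting characterization. Conclusions are drawn in Section 5.

## 2. Motivations and the Methods

### 2.1. The MDL Method

Let $y_k=g_{k+1}-g_k$, let $\theta_{k+1}$ be the angle between $g_k$ and $g_{k+1}$, and put $\psi_{k+1}=1-\cos\theta_{k+1}\in[0,2]$. The formula of [4] is

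$$\beta_{k+1}^{\rm MDL}=\frac{\|g_{k+1}\|^2\psi_{k+1}-t\,g_{k+1}^Ts_k}{d_k^Ty_k},\qquad t\ge0.\tag{4}$$

The angle factor comes from Wei, Yao, and Liu [11], and the last term from [3]. For $t=0$, (4) is the modified Hestenes-Stiefel (MHS) formula of [12]. We also consider the truncation $\beta_k^{\rm MDL+}=\max\{\beta_k^{\rm MDL},0\}$.

### 2.2. Motivations

Two conditions are prominent in [4]. The first is $\sigma<1/3$, which is used there to obtain descent. The second is $\beta_k\ge0$, which is listed as a design goal, although (4) can be negative when $t>0$. Neither appears essential at first. Lemma 2 below gives descent for every $\sigma<1$, and the global convergence theorem of [4] allows negative $\beta_k$.

Both conditions matter when $f$ is flat in some direction. The component of $d_k$ in that direction is multiplied by $\beta_{k+1}$ at each step, and neither (3) nor (4) can detect it. We shall see that $\sigma\le1/3$ prevents this component from growing relative to $\|d_k\|$, and that $\beta_k\ge0$ prevents it from reversing.

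### 2.3. The Algorithm and the Assumptions

**Algorithm 1** (MDL, respectively MDL+).

*Step 1.* Choose $x_1$, and set $d_1=-g_1$ and $k=1$.

*Step 2.* If $g_k=0$, stop. Otherwise choose any $\alpha_k>0$ satisfying (3), and set $x_{k+1}=x_k+\alpha_kd_k$.

*Step 3.* If $g_{k+1}\neq0$, compute $d_{k+1}$ from (2) with $\beta^{\rm MDL}_{k+1}$, respectively $\beta^{\rm MDL+}_{k+1}$. Increase $k$ by one and return to Step 2.

A *run* is any sequence that the algorithm can produce.

**Assumption A.** (i) $f(x)=h(Mx)+p(x)$, where $M$ is any matrix and $h$ is uniformly convex with Lipschitz gradient. The function $p$ is convex and continuously differentiable. It is a polynomial of degree at most two on each of finitely many closed polyhedra $D_1,\dots,D_m$, which have nonempty interiors and cover $R^n$.

(ii) The level set $\Gamma=\{x:f(x)\le f(x_1)\}$ is bounded.

As in [4], "uniformly convex" means that the gradient is strongly monotone. Part (i) covers squared hinge losses, Huber regression, and quadratic penalty functions for minimizing $h(Mx)$ over a polyhedron. It implies that $g$ has a Lipschitz constant $L$. A finite run ends at a minimizer, so we consider only infinite runs.

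Let $f^*=\min f$. We write

$$E_k=f(x_k)-f^*,\quad G_k=\|g_k\|,\quad \ell_k=\|s_k\|,\quad u_k=\frac{d_k}{\|d_k\|},\quad w_k=-g_k^Tu_k,\quad \phi_k=\frac{w_k}{G_k}.$$

The *slope ratio* of a step is $\lambda_k=g_{k+1}^Tu_k/w_k$, and its *decrease ratio* is $(E_k-E_{k+1})/(\ell_kw_k)$. Conditions (3) say that $|\lambda_k|\le\sigma$ and that the decrease ratio is at least $\delta$. Moreover, $s_k^Ty_k=(1+\lambda_k)\ell_kw_k$, and the MDL direction is

$$d_{k+1}=-g_{k+1}+b_ks_k,\qquad b_k=\frac{G_{k+1}^2\psi_{k+1}}{s_k^Ty_k}-\frac{t\lambda_k}{1+\lambda_k}.\tag{5}$$

The sign of $b_k$ is that of $\beta_{k+1}^{\rm MDL}$.

## 3. Convergence Analysis

The results of this section apply to both MDL and MDL+. The letter $C$ denotes positive constants independent of the iteration indices.

**Lemma 2.** *Let $c=(1-\sigma)/(1+\sigma)$. Then $-g_k^Td_k\ge cG_k^2$ for all $k$. If $\sigma\le1/3$, then also*

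$$|\beta_{k+1}|\,\|d_k\|\le\|d_{k+1}\|.\tag{6}$$

*Proof.* The first claim is clear for $d_1$ and for a truncated direction. Otherwise, by induction and (5),

$$-g_{k+1}^Td_{k+1}=G_{k+1}^2\Big(1-\frac{\psi_{k+1}\lambda_k}{1+\lambda_k}\Big)+\frac{t\lambda_k^2\ell_kw_k}{1+\lambda_k}\ge cG_{k+1}^2+\frac{t\lambda_k^2\ell_kw_k}{1+\lambda_k}.\tag{7}$$

As in [2], we square the identity $\beta_{k+1}d_k=d_{k+1}+g_{k+1}$. This gives

$$\beta_{k+1}^2\|d_k\|^2\le\|d_{k+1}\|^2-(2c-1)G_{k+1}^2,$$

and $2c-1=(1-3\sigma)/(1+\sigma)$. □

The next lemma is an error bound of a familiar kind (compare [13, 14]). We prove the form that we need.

**Lemma 3.** *Suppose that Assumption A holds. There are $\mu>0$ and subspaces $V_1,\dots,V_m$, with orthogonal projectors $P_i$, such that*

$$\mu(f(x)-f^*)\le\|g(x)\|^2\le2L(f(x)-f^*),\qquad x\in\Gamma,\tag{8}$$

*and, whenever $D_i$ contains a minimizer,*

$$g(x)\in V_i,\qquad \mu\|P_i(x-x')\|\le\|g(x)-g(x')\|,\qquad x,x'\in D_i.\tag{9}$$

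*On the remaining polyhedra, $f-f^*$ is bounded away from zero.*

*Proof.* Let $Q_i\succeq0$ be the Hessian of $p$ on $D_i$, and let $V_i={\rm range}\,M^T+{\rm range}\,Q_i$. For $x,x'\in D_i$, the vector $g(x)-g(x')$ lies in $V_i$. Its inner product with $x-x'$ is at least $\mu\|P_i(x-x')\|^2$ for some $\mu>0$. This gives the inequality in (9). If $x^*\in D_i$ is a minimizer, then $g(x)=g(x)-g(x^*)\in V_i$, and

$$f(x)-f^*\le g(x)^TP_i(x-x^*)\le\|g(x)\|^2/\mu.$$

The last assertion follows from the compactness of $\Gamma$. Combined with $(f-f^*)^2\le\|g\|^2({\rm diam}\,\Gamma)^2$ on $\Gamma$, it gives the left inequality in (8) on the remaining polyhedra, after $\mu$ is decreased. The right inequality holds for every function with an $L$-Lipschitz gradient and minimum $f^*$. □

Since $E_k$ decreases, (8) shows that $G_j\le CG_k$ for $j\ge k$.

**Theorem 4.** *Suppose that Assumption A holds. For every $\sigma<1$ and $t\ge0$,*

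$$\|d_{k+1}\|\le G_{k+1}+C\ell_k,\qquad \phi_{k+1}\ge\phi_k/C,\tag{10}$$

*and $E_k$ and $G_k$ tend to zero R-linearly.*

*Proof.* If $\theta_{k+1}$ is acute, then $G_{k+1}^2\psi_{k+1}\le G_{k+1}^2\sin^2\theta_{k+1}\le\|y_k\|^2$. Otherwise $G_{k+1}\le\|y_k\|$. Using the cocoercivity of the gradient of a smooth convex function, we get in both cases

$$G_{k+1}^2\psi_{k+1}\le2\|y_k\|^2\le2Ls_k^Ty_k.\tag{11}$$

Hence $b_k$ is bounded, which proves the first inequality in (10). Conditions (3) give

$$\delta\ell_kw_k\le E_k-E_{k+1},\qquad (1-\sigma)w_k\le L\ell_k.\tag{12}$$

For a truncated direction, $\phi_{k+1}=1$. Otherwise we bound the three terms of (5) separately, applying the arithmetic-geometric mean inequality to (7) for the third:

$$\frac1{\phi_{k+1}}=\frac{G_{k+1}\|d_{k+1}\|}{-g_{k+1}^Td_{k+1}}\le\frac1c+\frac{2G_{k+1}}{c(1-\sigma)w_k}+\frac1{2w_k}\sqrt{\frac{t\ell_kw_k}{c(1-\sigma)}}\le\frac C{\phi_k}.$$

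The last step uses $G_{k+1}\le CG_k$ and $\ell_kw_k\le G_k^2/(\mu\delta)$. Thus (10) holds.

Put $\tau_k=1-E_{k+1}/E_k$. By (12), both $\ell_kw_k$ and $w_k^2$ are at most $C\tau_kE_k$. If $\tau_k\le1/2$, then $G_{k+1}^2\ge\mu E_k/2$, and so

$$\frac{w_k}{w_{k+1}}\le\frac{w_k(G_{k+1}+C\ell_k)}{cG_{k+1}^2}\le C\sqrt{\tau_k}.$$

Therefore there is $\tau_*\in(0,1/2]$ such that $w_{k+1}\ge2w_k$ whenever $\tau_k\le\tau_*$.

By (8), the quantity $w_k/\sqrt{E_k}$ lies between $\sqrt\mu\,\phi_k$ and $\sqrt{2L}\,\phi_k$. It is therefore bounded, and by (10) it loses at most a fixed factor in any step. It at least doubles when $\tau_k\le\tau_*$. Hence at least $k/C-C$ of the first $k$ steps have $\tau_j>\tau_*$. This proves the R-linear convergence of $E_k$, and (8) gives that of $G_k$. □

By (8) and (12),

$$\ell_k\le C\sqrt{E_k}/\phi_k.\tag{13}$$

To prove convergence of the iterates, it is thus enough to bound $1/\phi_k$ by a polynomial in $k$. We need three estimates, of which the second is essentially that of [1].

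**Lemma 5.** *Suppose that Assumption A holds, $\sigma\le1/3$, and $\beta_{j+1}\ge0$.*

(i) *If $P$ is the orthogonal projector onto a subspace containing $g_{j+1}$, then $\|Pu_{j+1}\|\ge\|Pu_j\|$.*

(ii) *$\|u_{j+1}-u_j\|\le4\phi_{j+1}$.*

(iii) *If $\phi_j,\phi_{j+1}\le\epsilon\le1/4$, then $G_j\le C\epsilon\ell_j$.*

*Proof.* Write $u_{j+1}=qu_j-g_{j+1}/\|d_{j+1}\|$. By (6), $0\le q\le1$. Then $(I-P)u_{j+1}=q(I-P)u_j$, which gives (i).

Since $c\ge1/2$, we have $G_{j+1}/\|d_{j+1}\|\le2\phi_{j+1}$. The triangle inequality gives $1-q\le G_{j+1}/\|d_{j+1}\|$, and (ii) follows.

In (iii), we have $G_{j+1}\le2\epsilon(G_{j+1}+C\ell_j)$, so $G_{j+1}\le C\epsilon\ell_j$. Also $\|y_j\|^2\le Ls_j^Ty_j\le2L\epsilon\ell_jG_j$, so $\|y_j\|\le G_j/2+L\epsilon\ell_j$. Now use $G_j\le G_{j+1}+\|y_j\|$. □

**Theorem 6.** *Suppose that Assumption A holds, $\sigma\le1/3$, and $\beta_k\ge0$ for all large $k$. Then $\phi_k\ge k^{-8m-4}$ for all large $k$, and $x_k$ converges R-linearly to a minimizer.*

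*Proof.* By Lemma 3 and Theorem 4, there is $k_0\ge2$ such that, for $j\ge k_0$, we have $\beta_j\ge0$ and $x_j$ lies in a polyhedron $D_{i(j)}$ containing a minimizer. We call $i(j)$ the *label* of $j$.

There are finitely many sets $S$ of labels. Hence there is $\gamma>0$ such that

$$\max_{i\in S}\|P_iu\|\ge\gamma\|P_Su\|\tag{14}$$

for all $u$ and all nonempty $S$, where $P_S$ projects onto $\sum_{i\in S}V_i$.

Suppose that $k$ is large and $\phi_k<k^{-8m-4}$. For $1\le r\le4m+2$, let $j_r$ be the last index $j\in[k_0,k]$ with $\phi_j\ge k^{-2r}$. These indices exist for large $k$, and (10) gives

$$j_1<j_2<\dots<j_{4m+2}<k.$$

Fix $r\le4m+1$. Let $S$ be the set of labels on $[j_r,j_{r+1}]$, and put $u=u_{j_{r+1}}$. By (9) and Lemma 5(i),

$$\|P_Su\|\ge\|P_Su_{j_r}\|\ge\phi_{j_r}\ge k^{-2r}.$$

By (14), some label $i_r\in S$ satisfies $\|P_{i_r}u\|\ge\gamma k^{-2r}$.

We claim that $i_r$ occurs at most once in $(j_{r+1},k]$. For $l$ in this interval we have $\phi_l<k^{-2r-2}$, and hence $\|u_l-u\|\le4k^{-2r-1}$ by Lemma 5(ii). If two indices $j<j'$ in the interval had the label $i_r$, then

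$$\|P_{i_r}(x_{j'}-x_j)\|\ge\Big(\gamma-\frac4k\Big)k^{-2r}\sum_{l=j}^{j'-1}\ell_l\ge\frac\gamma2k^{-2r}\ell_j.$$

On the other hand, (9) and Lemma 5(iii) would give

$$\|P_{i_r}(x_{j'}-x_j)\|\le(G_j+G_{j'})/\mu\le CG_j\le Ck^{-2r-2}\ell_j.$$

These bounds are incompatible for large $k$, which proves the claim.

The intervals $[j_r,j_{r+1}]$ with odd $r$ are disjoint, and there are $2m+1$ of them. Three of them must have the same $i_r$. This contradicts the claim for the first of the three.

The bound on $\phi_k$ follows. By (13) and Theorem 4, $\ell_k$ tends to zero R-linearly. Hence $x_k$ converges R-linearly, and its limit is a minimizer. □

## 4. Counterexamples

In this section $\delta<1/2$, and $z_+=\max\{z,0\}$. We shall use the following consequence of (3) and (5):

$$\text{for }\kappa>0,\text{ the runs on }\kappa F\text{ with parameter }t\text{ are the runs on }F\text{ with parameter }t/\kappa.\tag{15}$$

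### 4.1. The Dai-Liao Term

The first example is an explicit function whose minimizers form a segment.

**Theorem 7.** *Let $0<\delta<\sigma<1$, $\delta<1/2$, and $t>0$, and put*

$$F(\xi,\eta)=(|\xi|-1)_+^2+\tfrac12\eta^2.$$

*For every sufficiently small $\kappa>0$, there is an MDL run on $\kappa F$ with $x_{2k}\to(1,0)$ and $x_{2k+1}\to(-1,0)$.*

*Proof.* By (15), we may work with $F$ and all sufficiently large $t$. Fix $r\in(2\delta,1)$ and put $a_0=(1-r)/(2r)$. Since $2a_0+1-r=(1-r^2)/r$, we can choose $a_1>a_0$ with

$$\tfrac12(1-r^2)>\delta(2a_1+1-r),\qquad 2r^2(a_1-a_0)<\sigma(1-r).\tag{16}$$

For $a\ge0$, let $X^\pm(a,\eta)=(\pm(1+a\eta^2/2),\eta)$. The gradient at this point is $(\pm a\eta^2,\eta)$. Call an iterate *aimed* if it equals $X^\pm(a,\eta)$ with $0\le a\le a_1$ and $0<\eta\le\eta_0$, and its search ray passes through $(\mp1,r\eta)$. The small number $\eta_0$ and the $O$-constants below do not depend on $t$.

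Consider the ray from $x=X^-(a,\eta)$ through $(1,r\eta)$. For $a'\in[0,a_1]$, it contains a unique point $x'=X^+(a',\eta')$ with $0<\eta'\le r\eta$. This point depends continuously on the parameters, and $\eta'=r\eta+O(\eta^3)$. With $s=x'-x$, we have

$$\begin{aligned}s&=\big(2+O(\eta^2),\,-(1-r)\eta+O(\eta^3)\big),\\ F(x)-F(x')&=\tfrac12(1-r^2)\eta^2+O(\eta^4),\\ -g(x)^Ts&=(2a+1-r)\eta^2+O(\eta^4),\\ g(x')^Ts&=2r^2(a'-a_0)\eta^2+O(\eta^4).\end{aligned}\tag{17}$$

The condition that $-g(x')+Bs$ be parallel to $(-1,r\eta')-x'$ is a linear equation for $B$. Up to $O(\eta^2)$ in its coefficients, it reads $-B=1/(1-r)+B/r$. Its solution

$$B^*=-\frac r{1-r^2}+O(\eta^2)$$

is continuous in the parameters, and for $B=B^*$ the two vectors point the same way.

*Inductive step.* By symmetry, suppose that the aimed iterate is $x$. By (17), the exact minimizer on the ray corresponds to some $\bar a\in(0,a_1)$. By (16) and (17), every $a'\in[\bar a,a_1]$ gives an SWP step. The slope ratio at $a'=a_1$ is at least a fixed $\bar\lambda>0$.

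The coefficient $b$ in (5) is nonnegative at $a'=\bar a$. By (11) with $L=2$, it is at most $4-t\bar\lambda/2$ at $a'=a_1$. For large $t$, the intermediate value theorem gives an $a'$ with $b=B^*$. The new iterate is then aimed.

*First step.* Let $Z=2/(1-r)$ and $x_1=(-1-Z,2\eta)$. The steepest descent ray passes through $x=X^-(0,\eta)$ and $(1,r\eta)$. Take $x_2=x'$ with $a'=a_1$. Then $s_1=qs$, where $q=1+Z/2+O(\eta^2)$. The decrease ratio is

$$\frac{Z}{2(Z+2)}+O(\eta^2)=\frac1{2(2-r)}+O(\eta^2)>\delta.$$

By (17), the slope ratio is positive and $O(\eta^2)$. So this is an SWP step for every $\eta\in(0,\eta_0]$.

At $\eta=\eta_0$, we have $qb_1<B^*$ for all large $t$. For fixed $t$, we have $b_1\to0$ as $\eta\to0$. Hence some $\eta$ gives $qb_1=B^*$, and then $x_2$ is aimed.

All iterates from $x_2$ on can therefore be made aimed. They alternate between the two sides, and their second coordinates are multiplied by at most $r$ at each step. □

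### 4.2. The Constant 1/3

For $\sigma>1/3$, inequality (6) can fail. We first turn this failure into a finite sequence of updates which, after a suitable normalization, shortens the direction by an arbitrarily large factor. A component in a flat direction will be left unchanged by these normalized updates.

Let $e_0,\dots,e_3$ be an orthonormal basis of $R^4$.

**Lemma 8.** *Let $1/3<\sigma<1$, $a\ge1$, and $\vartheta_0>0$. There are vectors $\gamma_j,v_j\in R^4$, $1\le j\le N$, such that $W_j=-\gamma_j^Tv_j$ and $\psi_{j+1}=1-\cos\angle(\gamma_j,\gamma_{j+1})$ are positive and the following hold.*

(a) *$\gamma_j^Te_0=1$ for all $j$, $\gamma_1=e_0-ae_1$, $v_1=ae_1$, and $v_N=-\vartheta e_0$ with $0<\vartheta<\vartheta_0$.*

(b) *For $j<N$, we have $|\gamma_{j+1}^Tv_j|<\sigma W_j$ and*

$$v_{j+1}=v_j-\omega_{j+1}\gamma_{j+1},\qquad \omega_{j+1}=\frac{(\gamma_{j+1}-\gamma_j)^Tv_j}{\|\gamma_{j+1}\|^2\psi_{j+1}}>0.\tag{18}$$

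(c) *$\gamma_i^Tv_j>-W_j$ whenever $i>j$.*

*Proof.* We choose the $\gamma_j$ and define the $v_j$ by (18). Fix $\rho$ with $1/3<\rho<\min\{\sigma,2/5\}$. Put

$$S=T^2+T\sqrt{1+T^2}-2aT,\qquad \nu=2a/S,$$

where $T>2a$ is so large that $\nu T<1$ and $(1+2aT)/S<1/3$.

We shall fix a large constant $A$ and then let $N\to\infty$. Define $J$ and $A_j$ by $A_j=\nu TJ^2\rho^{j-4}$ and $A_{N-1}=A$. Thus $J\to\infty$. Set

$$\gamma_2=e_0+J^2e_2+Je_3,\qquad \gamma_3=e_0+ae_1+J^2e_2,\qquad \gamma_4=e_0+\nu J^2(e_1-Te_2),$$

$$\gamma_j=e_0-(-1)^jA_je_2\qquad(5\le j<N).$$

*The first updates.* These make $\gamma_j$ large while $v_j$ stays bounded. Write $\simeq$ for equality up to a factor $1+O(J^{-2})$, with constants independent of $A$. We have $W_1=a^2$, and successively

$$\begin{aligned}&\gamma_2^Tv_1=0,&&\psi_2\simeq1,&&\omega_2\simeq a^2J^{-4},&&W_2\simeq a^2,\\ &\gamma_3^Tv_2=O(J^{-2}),&&\psi_3\simeq\tfrac12J^{-2},&&\omega_3\simeq2a^2J^{-2},&&W_3\simeq2a^2J^2.\end{aligned}$$

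Hence $v_3=ae_1-2a^2e_2+O(J^{-2})$. Next,

$$\frac{\gamma_4^Tv_3}{W_3}\simeq\frac{1+2aT}S,\qquad \|\gamma_4\|^2\psi_4\simeq\nu^2J^4(S+1+2aT),\qquad \omega_4\simeq\frac a{\nu J^2}.$$

It follows that $v_4=\pi_4e_2+O(J^{-2})$, where $\pi_4=a(T-2a)>0$. Also $W_4\simeq A_4\pi_4$ and $\gamma_5^Tv_4\simeq\rho W_4$.

For $5\le j<N$, write $v_j=(-1)^j\pi_je_2+\zeta_j$ with $\zeta_j\perp e_2$. Since $\psi_5\simeq1+T/\sqrt{1+T^2}$, the number

$$\pi_5\simeq\pi_4\Big(\frac{1+\rho}{\rho\psi_5}-1\Big)$$

has a positive limit, while $\zeta_5=O(J^{-2})$. So there is $C_0\ge30$, independent of $A$ and $N$, such that for large $J$ the inequality

$$\|\zeta_j\|\le C_0\pi_j/A_j\tag{19}$$

holds at $j=5$.

*The contraction.* For $5\le j\le N-2$, we have $(\gamma_{j+1}-\gamma_j)^Tv_j=(A_j+A_{j+1})\pi_j$ and $\psi_{j+1}=2+O(A^{-2})$. Therefore

$$\omega_{j+1}=\frac{\pi_j}{A_{j+1}}\Big(\frac{1+\rho}{2\rho}+O(A^{-2})\Big),\qquad \frac{\pi_{j+1}}{\pi_j}=\frac{1-\rho}{2\rho}+O(A^{-2}).\tag{20}$$

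Here we use $\rho>1/3$, which says exactly that $(1-\rho)/(2\rho)<1$. For large $A\ge C_0$, the last ratio in (20) lies in $[1/2,q]$ for a fixed $q<1$. Moreover,

$$\|\zeta_{j+1}\|\le\|\zeta_j\|+\omega_{j+1}\le(C_0\rho+3)\frac{\pi_j}{A_{j+1}}\le C_0\frac{\pi_{j+1}}{A_{j+1}}.$$

So (19) holds for all $5\le j<N$. In particular, $\|v_j\|\le2\pi_j$ and $W_j=A_j\pi_j(1+O(A^{-2}))$. For $j\le N-2$ we also get $\gamma_{j+1}^Tv_j/W_j=\rho+O(A^{-2})$, which gives (b).

*The last update.* Put $\bar\pi=\pi_{N-1}$. Write $v_{N-1}=v^\perp-\Omega e_0$, where $v^\perp\perp e_0$. Then $\Omega=\omega_2+\dots+\omega_{N-1}$ lies in $(0,C_0\bar\pi/A]$. Take

$$\gamma_N=e_0+\epsilon v^\perp/\|v^\perp\|,\qquad 0\le\epsilon\le8/A.$$

The numerator of $\omega_N$ is $A\bar\pi+\epsilon\|v^\perp\|$, and its denominator lies in $[1/2,4]$. Thus $A\bar\pi/4\le\omega_N\le2(A+2)\bar\pi$. As $\|v^\perp\|\le2\bar\pi$, some $\epsilon$ satisfies $\epsilon\omega_N=\|v^\perp\|$.

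For this choice, $v_N=-\vartheta e_0$ with $\vartheta=\Omega+\omega_N$. Also $|\gamma_N^Tv_{N-1}|/W_{N-1}=O(A^{-2})$, so (b) holds for large $A$. Now fix $A$. Since $\bar\pi\le q^{N-6}\pi_5$, we have $\vartheta\to0$ as $N\to\infty$. This proves (a).

*Property (c).* The case $i=j+1$ follows from (b). The remaining cases, for large $N$, are as follows.

- If $j=1$, then $\gamma_i^Tv_1\ge-8a/A>-a^2$.
- If $j=2$, then $\gamma_4^Tv_2>0$ and $\gamma_N^Tv_2\ge-8a/A-o(1)$. For $5\le i<N$, we have $|\gamma_i^Tv_2|\le\omega_2(1+A_5J^2)\le\rho a^2+o(1)$. Recall that $W_2\to a^2$.
- If $j\in\{3,4\}$ and $i\ge5$, then $|\gamma_i^Tv_j|\le\rho W_j+O(1)$, and $W_j\to\infty$.
- If $j\ge5$, then $(\gamma_i-\gamma_j)^Tv_j$ is at least $(A_j-A_i)\pi_j$ for $i<N$, and at least $(A_j-2)\pi_j$ for $i=N$. □

As in the counterexamples of [7, 9, 10], we shall prescribe the iterates first and find the function afterwards. Property (c) is what makes a convex interpolant possible.

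Take vectors as in Lemma 8. Choose $\kappa\in(1/2,1)$ with $\gamma_i^Tv_j>-\kappa W_j$ for all $i>j$. For small $\varepsilon>0$, put $Y_1=e_0$, $H_1=1/2$, $\chi_1=1$, and

$$Y_{j+1}=Y_j+\varepsilon^jv_j,\qquad H_{j+1}=H_j-\kappa\varepsilon^jW_j,\qquad \chi_{j+1}=\chi_j+t\varepsilon^j\omega_{j+1}\frac{\gamma_{j+1}^Tv_j}{W_j}.\tag{21}$$

A *station* with height $z\ne0$ and offset $o\perp e_0$ is a list of triples (point, gradient, value) of one of two kinds:

- a *simple station* is the single triple $(o+ze_0,\ ze_0,\ z^2/2)$;
- a *loop station* is the list $(o+zY_j,\ z\chi_j\gamma_j,\ z^2H_j)$, $1\le j\le N$.

A *chain* is a sequence of stations whose heights satisfy $|z_{l+1}|\le|z_l|/4$. Its first offset is zero. Each later offset is the component orthogonal to $e_0$ of the last point of the preceding station.

**Lemma 9.** *If $\varepsilon$ is sufficiently small, then every chain is interpolated by a uniformly convex function $h:R^4\to R$ with Lipschitz gradient.*

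*Proof.* Take two distinct triples $(Y,U,H)$ and $(Y',U',H')$, from stations of heights $z$ and $z'$. Put $Z=\max\{|z|,|z'|\}$ and $B=H'-H-U^T(Y'-Y)$. Both $\|Y'-Y\|$ and $\|U\|+\|U'\|$ are $O(Z)$.

Suppose that the stations differ. Since the heights decrease geometrically, $Y'-Y=(z'-z)e_0+O(\varepsilon Z)$. Also $U^Te_0=z+O(\varepsilon Z)$. Hence

$$B=\tfrac12(z'-z)^2+O(\varepsilon Z^2)\ge Z^2/4.$$

Suppose instead that the triples have indices $i$ and $j$, respectively, in one loop station. Then

$$\frac B{z^2}=\begin{cases}(1-\kappa)W_i\,\varepsilon^i+O(\varepsilon^{i+1}),&j>i,\\ (\kappa W_j+\gamma_i^Tv_j)\,\varepsilon^j+O(\varepsilon^{j+1}),&j<i.\end{cases}$$

Thus, for each small $\varepsilon$, there is $c_0>0$ such that all pairs satisfy

$$B\ge c_0\big(\|Y'-Y\|^2+\|U'-U\|^2\big).\tag{22}$$

Taylor, Hendrickx, and Glineur [15, Theorem 4] proved the following. Let $0<\mu_0<L_0$. Finitely many triples are interpolated by a $\mu_0$-strongly convex function with $L_0$-Lipschitz gradient if and only if all ordered pairs satisfy

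$$B\ge\frac{L_0^{-1}\|U'-U\|^2+\mu_0\|Y'-Y\|^2-2\mu_0L_0^{-1}(U'-U)^T(Y'-Y)}{2(1-\mu_0/L_0)}.$$

By (22), this holds with $L_0=1/\mu_0$ and a fixed small $\mu_0$. Interpolate each finite initial part of the chain. By the Arzelà-Ascoli theorem, a subsequence of the interpolants converges locally uniformly together with its gradients. The limit is the required $h$. □

**Theorem 10.** *Let $1/3<\sigma<1$, $0<\delta<\min\{\sigma,1/2\}$, and $t\ge0$. There are $K>0$ and a uniformly convex $h:R^4\to R$ with Lipschitz gradient such that*

$$f(Y,\xi)=h(Y)+K(|\xi|-1)_+^2$$

*has an MDL run in which every $\beta_k$ is positive, $\xi_k>1$ infinitely often, and $\xi_k<-1$ infinitely often.*

*Proof.* Fix $r\in(0,1/4]$ with $(1-r)/2>\delta$. By (15), it suffices to treat $t\le r/2$, and we take $K=1$. Define $a>1$ by

$$1+a^2+\sqrt{1+a^2}=(1+t)(1+1/r).\tag{23}$$

Apply Lemma 8 with $\vartheta_0=r^3/5$, and then choose $\varepsilon$ small. We construct a run whose $Y$-components pass through a chain. Conditions (3) and (5) involve only the prescribed triples, so Lemma 9 supplies $h$ at the end.

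Say that the run is in *state* $(z,\xi,R)$ if $Y$ is at a simple station of height $z$, $|\xi|<1$, and the direction is a positive multiple of $(-ze_0,R)$. A step between points with $|\xi|<1$ has slope ratio, decrease ratio, and coefficient $b$ independent of its $\xi$-component. These three numbers are also unchanged when all heights are multiplied by the same nonzero factor. We use three moves. The first two will be used only while $|\xi|<1$.

*Move 1 (tuning).* Let $\lambda_*=t/(2-t)$ and $\lambda_*<\lambda\le r$. Take the step $(1+\lambda)(-ze_0,R)$, to a simple station of height $-\lambda z$. The slope ratio is $\lambda$, the decrease ratio is $(1-\lambda)/2$, and

$$b=\frac{2\lambda^2-t\lambda(1+\lambda)}{(1+\lambda)^2},\qquad 0<b(1+\lambda)<\lambda.$$

The new state is $(-\lambda z,\ \xi+(1+\lambda)R,\ \Phi(\lambda)R)$, where

$$\Phi(\lambda)=\frac{\lambda b(1+\lambda)}{\lambda-b(1+\lambda)}.$$

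The function $\Phi$ is continuous and positive, and it tends to zero as $\lambda\downarrow\lambda_*$.

*Move 2 (amplification).* Normalize the present height to $-1/r$. Take the step $(1+1/r)(e_0,rR)$, to the first point of a loop station of height $1$. The slope ratio is $r$, and the decrease ratio is $(1-r)/2$. By (23), $b=r/(1+r)$. The new direction is therefore $(e_0-\gamma_1,rR)=(v_1,rR)$.

For $j=1,\dots,N-1$, take the step $\varepsilon^j(v_j,rR)$. Its slope ratio is $\gamma_{j+1}^Tv_j/W_j+O(\varepsilon)$ and its decrease ratio is $\kappa+O(\varepsilon)$, so it satisfies (3). By (18) and (21),

$$b\,\varepsilon^j=\frac{\chi_{j+1}^2\|\gamma_{j+1}\|^2\psi_{j+1}-t\varepsilon^j\chi_{j+1}\gamma_{j+1}^Tv_j}{\chi_{j+1}\gamma_{j+1}^Tv_j+\chi_jW_j}=\frac{\chi_{j+1}}{\omega_{j+1}}>0.$$

Hence the next direction is a positive multiple of $(v_{j+1},rR)$.

Finally, move along $(-\vartheta e_0,rR)$ to a simple station of height $-r$. The slope ratio is $r+O(\varepsilon)$, and the decrease ratio is $(1-r)/2+O(\varepsilon)$. The two gradients form an obtuse angle, so

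$$b\ge\frac{r^2-tr(1+r)}{(1+r)^2}-O(\varepsilon)\ge\frac{r^2}5.$$

The new direction is $((r-b')e_0,\ b'rR/\vartheta)$, where $b'=b(1+r+O(\varepsilon))\ge r^2/5$. By (7), $b'<r$.

Undoing the normalization, we see that Move 2 acts as

$$(z,\xi,R)\longmapsto(r^2z,\ \xi+C_1R,\ \Lambda R),\qquad \Lambda\ge\frac{r^3}{5\vartheta}>1,\tag{24}$$

where $C_1>0$ and $\Lambda$ do not depend on the state.

*Move 3 (turning).* We describe the turn at $\xi=1$; the turn at $\xi=-1$ is symmetric. Suppose that $R>0$, $1-\xi=3R/4$, and both $|z|$ and $\epsilon=|z|/R$ are small. If the step $\tau(-ze_0,R)$ ends at a simple station, the value there is

$$\tfrac12z^2(1-\tau)^2+R^2(\tau-\tfrac34)_+^2.$$

Take the minimizer $\tau=1-\varrho$ of this expression, where $0<\varrho<1/4$. The slope ratio is zero. The derivative of the expression is convex in $\tau$, so the decrease ratio is at least $1/2$.

The new height is $z'=\varrho z$. The new gradient is $(z'e_0,\eta)$, where $\eta=\varrho z^2/R=\epsilon|z'|$, and the last coordinate of the iterate is $1+\eta/2$. The angle between the two gradients is acute and nonzero, so $0<G^2\psi\le\eta^2$ at the new point. Since $bs=(G^2\psi/z^2)(-ze_0,R)$, we have $b>0$, and the new direction is

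$$\big(-z'(1+O(\epsilon^2))e_0,\ -\eta'\big),\qquad \tfrac34\eta\le\eta'\le\eta.\tag{25}$$

Next, step to a simple station of height $-rz'$. The coordinate $\xi$ decreases by $(1+r+O(\epsilon^2))\eta'$, which lies in $(\eta/2,2\eta)$. The two ratios and $b$ differ by $O(\epsilon^2)$ from those of Move 1 with $\lambda=r$. So this is an SWP step with $b>0$. It ends in a state with $1-2\eta<\xi<1$, $R<0$, and $|R|=O(\eta)$.

*The run.* Start at $(e_0,1+\eta/2)$, with a simple station of height $1$ and a small $\eta>0$. Then $d_1=-g_1$ has the form (25). The second step of Move 3 leads to a state $(z,\xi,R_0)$ with $0<|R_0|<1/2$. The endpoint of $[-1,1]$ toward which $R_0$ points is at a distance $D>1$ from $\xi$.

From any such state, apply Move 1 once and Move 2 $l$ times. The last entry of the state becomes $R=\Lambda^l\Phi(\lambda)R_0$. The remaining distance to the endpoint equals $3|R|/4$ exactly when

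$$(1+\lambda)|R_0|+\Phi(\lambda)|R_0|\Big(C_1\frac{\Lambda^l-1}{\Lambda-1}+\frac34\Lambda^l\Big)=D.\tag{26}$$

As $\lambda\downarrow\lambda_*$, the left side has a limit less than $1$. For large $l$, it exceeds $D$ at $\lambda=r$. So (26) has a solution for every large $l$. For this solution $\xi$ moves monotonically and stays in $(-1,1)$, as Moves 1 and 2 require.

Equation (26) also gives

$$|R|\Big(\frac{C_1}{\Lambda-1}+\frac34\Big)\ge\frac38,$$

while the height is at most $r^{2l}$ in absolute value. Hence Move 3 applies when $l$ is large. It passes the endpoint and returns to a state of the same kind, pointing toward the opposite endpoint.

Repeating this construction gives an infinite run with the stated properties. Each change of station multiplies the height by a factor of modulus at most $1/4$, so the stations form a chain. □

Combining the two examples with Section 3 gives the main result.

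**Theorem 11.** *Let $0<\delta<\sigma<1$, $\delta<1/2$, and $t\ge0$. Consider all runs, in all dimensions, for which Assumption A holds.*

(i) *Every MDL+ run converges if and only if $\sigma\le1/3$.*

(ii) *Every MDL run converges if and only if $\sigma\le1/3$ and $t=0$.*

*In the convergent cases, the iterates converge R-linearly to a minimizer.*

*Proof.* We have $\beta_k\ge0$ for MDL+, and for MDL with $t=0$. So sufficiency follows from Theorem 6. The run of Theorem 10 is a run of both methods, which shows that $\sigma\le1/3$ is necessary. Theorem 7 shows that $t=0$ is necessary in (ii). □

## 5. Conclusions

Under Assumption A, the function values of the MDL method converge linearly for every $\sigma<1$. The constant $1/3$ and the sign condition discussed in [4] govern a different property, the convergence of the iterates. For $\delta<1/2$ we can draw the following comparisons.

(a) *MDL versus MHS.* For $\sigma\le1/3$, the MHS iterates always converge. Any $t>0$ destroys this guarantee, already for a piecewise quadratic function of two variables.

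(b) *MDL versus MDL+.* Truncating the whole parameter at zero restores the guarantee for every $t$. The bound $1/3$ cannot be increased.

(c) *The angle factor.* Zhang [16] replaced $1-\cos\theta$ by $1-|\cos\theta|$. With this smaller factor in (4), inequality (7) holds with $c=1/(1+\sigma)>1/2$. Section 3 uses $\sigma\le1/3$ only through $c\ge1/2$, so Theorem 6 then holds for every $\sigma<1$.

The counterexamples select their step lengths among those allowed by (3), and they make no claim about a particular line search code. In Theorem 7, $t$ is large compared with $L$. We do not know whether, for a fixed function satisfying Assumption A and $\sigma\le1/3$, the untruncated iterates converge for all sufficiently small $t>0$.
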